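\documentclass[10pt,onecolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[noadjust]{cite}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\newtheorem{defn}{Definition}
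\newtheorem{rem}{Remark}

\title{\LARGE \bf Inverse Learning-Based Output Regulation with Verifiable Guarantees:\\ Optimal Trade-off Between Data, Accuracy, and Settling Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much data is needed to guarantee practical output regulation by learning an inverse model.
We consider square nonlinear autoregressive systems of order $n$ and relative degree one with $m$ inputs, given Lipschitz constants and a kernel norm bound on the inverse model.
We first establish a sufficient condition on the dataset that is strictly weaker than that of Jang et al.\ and admits bounded measurement noise.
Next, let the kernel have Mat\'ern smoothness $\nu>1$, and let the system evolve in a box on which zero output is reachable in one step with a margin.
Then $O(\delta^{-m/\alpha_\kappa})$ one-step experiments from chosen states suffice to meet the condition with accuracy $\delta$ from time $\kappa$ on, provided that the noise is at most a fixed multiple of $\delta$.
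The exponent $\alpha_\kappa$ is explicit; for $n\ge2$, it grows from $\nu/(2n-1)$ to $\nu/(n-1)$ in finitely many steps.
For sufficiently large prior bounds, no deterministic experiment design and causal controller achieve a better worst-case order if $\nu\ge2$, $n=1$, $\kappa\le n+1$, or $\kappa$ is sufficiently large.
\end{abstract}

\section{Introduction}

A data-driven controller is most useful when its closed-loop guarantee can be checked from the same data that produced it.
Kernel methods suit this purpose because they come with deterministic error bounds \cite{Wend04,Scha23}.
Whether a resulting condition can be met with a reasonable number of experiments is a separate question.

One line of work learns a \emph{forward model} and combines it with predictive control.
For input/output models, \cite{Bold26} proves exponential stability of an equilibrium when the system is cost controllable, the horizon is long enough, and the data fill the whole state-input domain finely enough.
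Lower bounds on the amount of data are known for other objectives, such as near-optimal safe exploration \cite{Praj25} and the probability of violating a Lyapunov inequality after learning from an expert \cite{Kooc26}.
These results do not address a guaranteed output accuracy after a prescribed time.

Another line of work learns an \emph{inverse model}, which returns the input that produces a desired output \cite{Tana17,Kim22,Kim23}.
A difficulty there is that the desired output may not be reachable.
Jang et al.\ \cite{Jang26}, the closest earlier work, circumvent it by selecting references among recorded outputs and comparing the closed loop with recorded transitions.
Their main result \cite[Theorem~2]{Jang26} is a sufficient condition on a noise-free dataset for practical output regulation.
It comes without a bound on the amount of data, and noise is left for future work.
Moreover, the comparison uses Lipschitz constants, so its error is at least proportional to the distance from the data, however smooth the system is.

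In this paper, we show that reachability of a reference can be verified from data, which removes this first-order error.
Our results concern square systems of order $n$ with $m$ inputs, under the invertibility, Lipschitz, and kernel norm assumptions of \cite{Jang26}.
Theorem~\ref{thm:cert} gives a sufficient condition that contains the one of \cite{Jang26} and allows bounded noise both offline and online.
Theorem~\ref{thm:upper} constructs datasets satisfying it.
Suppose that the kernel has smoothness $\nu>1$, the system evolves in a box, experiments can start at chosen states, and exact regulation is possible with a margin after $T$ preliminary steps.
Then $O(\delta^{-m/\alpha_\kappa})$ experiments guarantee accuracy $\delta$ from time $T+\kappa$ on, under noise up to a fixed multiple of $\delta$, where
\begin{equation}\label{eq:alpha}
\alpha_t:=\frac{\nu}{2n-t}\quad(1\le t\le n),\qquad
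\alpha_t:=\nu\min\left\{\frac1{n-1},\frac{1+\alpha_{t-n}}{n}\right\}\quad(t>n),
\end{equation}
with $1/0:=\infty$.
Stability of the zero dynamics is not required.

Theorem~\ref{thm:lower} is a converse for Mat\'ern kernels, $T=0$, and sufficiently large prior bounds.
It applies to all deterministic experiment designs and causal controllers, including those that keep learning online.
The two bounds match for every $\kappa$ if $\nu\ge2$ or $n=1$, and for all but finitely many $\kappa$ otherwise.
In the same setting, with $m=1$ and $n\ge2$, certifying all initial states by the condition of \cite{Jang26} can require order $\delta^{-(n-1)}$ samples, whereas the optimal order for a long settling time is $\delta^{-(n-1)/\nu}$.

Several tools are borrowed: set-membership bounds \cite{Mila04,Scha23}, target tubes \cite{Bert71}, sampling inequalities \cite{Narc05,Wend05}, and perturbations hidden between samples \cite{Nova88}.
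Building a hostile system along its own closed-loop trajectory is in the spirit of \cite{Xie00}.
To our knowledge, the exponents \eqref{eq:alpha}, the design that attains them, and the matching converse are new.

Section~\ref{sec:prob} states the problem, and Section~\ref{sec:id} derives the error bounds.
Section~\ref{sec:control} presents the condition and the experiment design.
Section~\ref{sec:lower} proves the converse and compares with \cite{Jang26}, and Section~\ref{sec:conc} concludes.

\emph{Notation:}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $\calB(x,\rho)$ for the closed Euclidean ball.
Vertical concatenation is $[x;x']$, and $v_{[a,b]}:=[v(a);\cdots;v(b)]$, which is empty if $b<a$.
The Sobolev space of order $s$ on $\bbR^D$ is $H^s(\bbR^D)$.

\section{Problem Formulation}\label{sec:prob}

We study the nonlinear autoregressive exogenous system
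\begin{equation}\label{eq:sys}
y(t+1)=f(\zeta(t),u(t)),\qquad \zeta(t):=[y_{[t-n+1,t]};u_{[t-n+1,t-1]}]\in\bbR^d,
\end{equation}
where $y(t),u(t)\in\bbR^m$, $d:=(2n-1)m$, and $f$ is unknown.
Put $D:=2nm$.
The augmented state evolves as $\zeta(t+1)=S(\zeta(t),y(t+1),u(t))$, where the linear map $S$ discards the oldest entries and appends the new ones.
In particular, $\|S(\zeta,y,u)\|\le\|\zeta\|+\|y\|+\|u\|$.

Let $\calU,\calY\subset\bbR^m$ be known closed boxes, possibly unbounded.
Let $\calZ\subset\bbR^d$ be a set of states that is invariant under inputs from $\calU$ and satisfies $f(\calZ\times\calU)\subset\calY$.
The outputs reachable from $\zeta\in\calZ$ form the set $\calR(\zeta):=f(\zeta,\calU)$.
Given a positive definite kernel $k$ on $\bbR^D$, let $\calH_k$ be its reproducing kernel Hilbert space, and let $\calH:=\calH_k^m$ with the product norm.
The following are the assumptions of \cite{Jang26}, with the input set made explicit.

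\begin{asm}\label{asm:inv}
There is an inverse model $c:\bbR^D\to\bbR^m$ such that $c([f(\zeta,u);\zeta])=u$ for all $(\zeta,u)\in\calZ\times\calU$.
\end{asm}

\begin{asm}\label{asm:lip}
The functions $f$ and $c$ are Lipschitz on $\calZ\times\calU$ and $\bbR^D$, respectively, with known constants $L_f,L_c>0$.
\end{asm}

\begin{asm}\label{asm:norm}
We have $c\in\calH$ and $\|c\|_\calH\le\Gamma$ for a known $\Gamma$.
\end{asm}

An \emph{experiment} at $(\zeta,u_i)\in\calZ\times\calU$ records $u_i$ and a vector $\xi_i=[y_i^+;\zeta_i]$ within distance $\sigma$ of $[f(\zeta,u_i);\zeta]$.
The dataset is $\calD:=\{(\xi_i,u_i)\}_{i=1}^N$.
Online, the controller receives $z(t)\in\calB(\zeta(t),\sigma)$.
The level $\sigma\ge0$ is known; output noise bounded by $\bar v$ corresponds to $\sigma=\sqrt{n+1}\,\bar v$.

Given an accuracy $\delta>0$ and a settling time $\kappa\in\bbN$, the objective is
\begin{equation}\label{eq:goal}
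\|y(t)\|\le\delta\qquad\forall t\ge\kappa.
\end{equation}
Equivalently, $\zeta(t)\in\calS_\delta$ for $t\ge\kappa$, where $\calS_\delta\subset\bbR^d$ consists of the vectors whose newest output entry has norm at most $\delta$.
We seek a condition on $\calD$ that guarantees \eqref{eq:goal} and can be met with as few experiments as possible.

\section{Inverse Model Identification and Error Bounds}\label{sec:id}

\subsection{Learning the inverse model}

By Assumptions~\ref{asm:inv}--\ref{asm:norm}, $c$ belongs to the closed convex set
\begin{equation*}
\calC:=\{\psi\in\calH\mid \|\psi\|_\calH\le\Gamma,\ \|\psi(\xi_i)-u_i\|\le L_c\sigma\ \ \forall i\}.
\end{equation*}
Let $\hat c$ be its element of minimal norm; for $\sigma=0$, this is the kernel interpolant used in \cite{Jang26}.
Indexing components by $l$, we have
\begin{equation}\label{eq:e}
\|c(\xi)-\hat c(\xi)\|\le e(\xi):=\Big(\sum_{l=1}^m\max_{\psi\in\calC}|\psi_l(\xi)-\hat c_l(\xi)|^2\Big)^{1/2}.
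\end{equation}
Orthogonal projection onto the span of $k(\cdot,\xi),k(\cdot,\xi_1),\ldots,k(\cdot,\xi_N)$ preserves the relevant values and does not increase the norm.
Hence $\hat c$ and $e(\xi)$ are obtained from finite-dimensional convex programs, as in \cite{Scha23}.

\subsection{Error bounds}

The bound \eqref{eq:e} controls the output error only if the reference is reachable.
The next lemma provides a test for this.
Let $b(u)$ denote the distance from $u$ to $\bbR^m\setminus\calU$.

\begin{lem}\label{lem:reach}
If $(\zeta,u)\in\calZ\times\calU$ and $L_c\|r-f(\zeta,u)\|<b(u)$, then $r\in\calR(\zeta)$.
\end{lem}

\begin{proof}
Let $O$ be the open ball of radius $b(u)/L_c$ about $f(\zeta,u)$.
The set $\calR(\zeta)$ consists of those $y$ for which $c([y;\zeta])\in\calU$ and $f(\zeta,c([y;\zeta]))=y$, so it is closed.
If $y=f(\zeta,u')\in O$ with $u'\in\calU$, then $\|u'-u\|\le L_c\|y-f(\zeta,u)\|<b(u)$, so $u'$ is an interior point of $\calU$.
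Since $f(\zeta,\cdot)$ is continuous and injective, invariance of domain shows that $y$ is an interior point of $\calR(\zeta)$.
Thus $O\cap\calR(\zeta)$ is nonempty, open, and closed in the connected set $O$, and it equals $O$.
\end{proof}

Define the data-dependent quantities
\begin{align*}
\Delta_i(\zeta,u)&:=\sigma+L_f\big(\|\zeta-\zeta_i\|+\sigma+\|u-u_i\|\big),\\
\hat\calR(\zeta)&:=\big\{r\mid L_c\big(\|r-y_i^+\|+\Delta_i(\zeta,u_i)\big)<b(u_i)\ \text{for some }i\big\}.
\end{align*}
Let $\hat\calY(\zeta,u,r)$ be the set of all $y\in\calY$ that satisfy
\begin{align}
\|y-y_i^+\|&\le\Delta_i(\zeta,u)&&\text{for all }i,\label{eq:enc1}\\
\|y-r\|&\le L_f\big(\|u-\hat c([r;\zeta])\|+e([r;\zeta])\big)&&\text{if }r\in\hat\calR(\zeta).\label{eq:enc2}
\end{align}

\begin{lem}\label{lem:enc}
For all $(\zeta,u)\in\calZ\times\calU$ and $r\in\bbR^m$, we have $\hat\calR(\zeta)\subset\calR(\zeta)$ and $f(\zeta,u)\in\hat\calY(\zeta,u,r)$.
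\end{lem}

\begin{proof}
The Lipschitz property of $f$ and the noise bound give \eqref{eq:enc1} for $y=f(\zeta,u)$.
Using this with $u=u_i$ in Lemma~\ref{lem:reach} yields $\hat\calR(\zeta)\subset\calR(\zeta)$.
For $r\in\hat\calR(\zeta)$, we therefore have $r=f(\zeta,c([r;\zeta]))$ with $c([r;\zeta])\in\calU$.
Thus $\|f(\zeta,u)-r\|\le L_f\|u-c([r;\zeta])\|$, and \eqref{eq:e} gives \eqref{eq:enc2}.
\end{proof}

\section{Inverse Learning-Based Control}\label{sec:control}

We first formulate the condition for an arbitrary dataset, and then construct small datasets that satisfy it.

\subsection{Abstract formulation}

Let $\calU_0:=\calU$.
For $q>0$, let $\calU_q$ be the image of the lattice $q\bbZ^m$ under the projection onto $\calU$.
Every point of $\calU$ is within $\sqrt m\,q$ of $\calU_q$.
With $\Pi_q$ a nearest-point map onto $\calU_q$, the controller is
\begin{equation}\label{eq:ctrl}
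u(t)=\Pi_q\big(\hat c([r;z(t)])\big),
\end{equation}
where the reference $r$ and the resolution $q\ge0$ are selected from $t$ and $z(t)$.
Rounding will reduce the number of input histories that the data must cover.

\begin{defn}\label{def:step}
For $\calA,\calA'\subset\bbR^d$, we write $\calA\leadsto\calA'$ if, for every $z$ with $\calA\cap\calB(z,\sigma)\neq\emptyset$, there is a pair $(r,q)$ such that $u=\Pi_q(\hat c([r;z]))$ satisfies
\begin{equation*}
S(\zeta,y,u)\in\calA'\qquad\forall\zeta\in\calA\cap\calB(z,\sigma),\ \ \forall y\in\hat\calY(\zeta,u,r).
\end{equation*}
\end{defn}

This relation involves only $\calD$ and known quantities.

\begin{thm}\label{thm:cert}
Let Assumptions~\ref{asm:inv}--\ref{asm:norm} hold.
Suppose that, for some $M\ge\kappa$, sets $\calA_0,\ldots,\calA_M\subset\bbR^d$ satisfy
\begin{equation}\label{eq:cond}
\calA_0\leadsto\calA_1\leadsto\cdots\leadsto\calA_M\leadsto\calA_M,\qquad \calA_t\subset\calS_\delta\quad(\kappa\le t\le M).
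\end{equation}
At time $t$, select $(r,q)$ according to the relation $\calA_{\min\{t,M\}}\leadsto\calA_{\min\{t+1,M\}}$.
Then controller \eqref{eq:ctrl} guarantees \eqref{eq:goal} for every $\zeta(0)\in\calA_0\cap\calZ$ and every admissible noise.
\end{thm}

\begin{proof}
If $\zeta(t)\in\calA_{\min\{t,M\}}\cap\calZ$, then Definition~\ref{def:step} applies to $z=z(t)$ and $\zeta=\zeta(t)$.
By Lemma~\ref{lem:enc}, it also applies to $y=y(t+1)$.
Hence $\zeta(t+1)\in\calA_{\min\{t+1,M\}}\cap\calZ$, and the claim follows by induction.
\end{proof}

Let us recall the condition of \cite{Jang26}, where $m=1$, $\sigma=0$, and $k$ is strictly positive definite, isotropic, and decreasing.
It uses a class $\mathcal K$ function $\eta$ with $|c(\xi)-\hat c(\xi)|\le\eta(\min_i\|\xi-\xi_i\|)$, together with
\begin{equation*}
\gamma_u(\epsilon):=L_c\epsilon+\eta(\epsilon),\qquad \gamma(\epsilon):=(1+L_f)\big(\epsilon+\gamma_u(\epsilon)\big),\qquad \zeta_i^+:=S(\zeta_i,y_i^+,u_i).
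\end{equation*}
The set $\calA_\delta^0$ is the union of the largest balls centered at the points $\zeta_i^+\in\calS_\delta$ and contained in $\calS_\delta$.
The set $\calA_\delta^{j+1}$ is the union of the balls $\calB(\zeta_i,\gamma^{-1}(\rho_i))$ over $\zeta_i^+\in\calA_\delta^j$, where $\rho_i$ is the largest radius with $\calB(\zeta_i^+,\rho_i)\subset\calA_\delta^j$.
The hypothesis of \cite[Theorem~2]{Jang26} is
\begin{equation}\label{eq:old}
\zeta(0)\in\calA_\delta^\kappa\quad\text{and}\quad\calA_\delta^0\subset\calA_\delta^1.
\end{equation}

\begin{prop}\label{prop:contain}
If \eqref{eq:old} holds, then \eqref{eq:cond} holds with $M=\kappa$ and $\calA_t=\calA_\delta^{\kappa-t}$.
\end{prop}

\begin{proof}
Let $\zeta\in\calA_\delta^{j+1}$, and choose $i$ with $\epsilon:=\|\zeta-\zeta_i\|\le\gamma^{-1}(\rho_i)$.
Take $(r,q)=(y_i^+,0)$.
Since $u_i=c(\xi_i)\in\calU$ and $\Pi_0$ is nonexpansive, $|u-u_i|\le\gamma_u(\epsilon)$.
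By \eqref{eq:enc1}, every $y\in\hat\calY(\zeta,u,r)$ satisfies $\|S(\zeta,y,u)-\zeta_i^+\|\le\gamma(\epsilon)\le\rho_i$.
Hence $\calA_\delta^{j+1}\leadsto\calA_\delta^j$.
The inclusion $\calA_\delta^0\subset\calA_\delta^1$ then gives $\calA_\delta^0\leadsto\calA_\delta^0$.
\end{proof}

\subsection{Explicit construction of the dataset}

From now on, we take
\begin{equation}\label{eq:box}
\calU=[-1,1]^m,\qquad\calY=[-2,2]^m,\qquad\calZ=\calY^n\times\calU^{n-1}.
\end{equation}
Experiments may be placed at any point of $\calZ\times\calU$; the numerical example of \cite{Jang26} also uses one-step experiments from chosen states.
We need smoothness of the kernel and solvability of the problem.

\begin{asm}\label{asm:smooth}
For some $\nu>1$, $\calH_k$ is continuously embedded in $H^{\nu+D/2}(\bbR^D)$.
\end{asm}

For the Mat\'ern-$\nu$ kernel, the two spaces coincide with equivalent norms, and the squared-exponential kernel satisfies the assumption for every $\nu$ \cite[Chapter~10]{Wend04}.
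By Sobolev embedding, all $\psi$ with $\|\psi\|_\calH\le\Gamma$ have a common Lipschitz constant $\Lambda$.

\begin{asm}\label{asm:feas}
There exist $\mu>0$, an integer $T\ge0$, and sets $\Omega_0,\ldots,\Omega_T\subset\calZ$ such that every $\zeta\in\Omega_t$ admits $u\in\calU$ with
\begin{equation*}
\calZ\cap\calB\big(S(\zeta,f(\zeta,u),u),\mu\big)\subset\Omega_{\min\{t+1,T\}},
\end{equation*}
where, for $t=T$, this input also satisfies $f(\zeta,u)=0$ and $b(u)\ge\mu$.
\end{asm}

Thus the system can be steered, with a margin, from $\Omega_0$ to a set on which its output can be held at zero.
The experiment design will not use $\mu$, $T$, or $\Omega_t$.

We record some properties of \eqref{eq:alpha}.
Since $\alpha_1<\cdots<\alpha_n=\nu/n\le\alpha_{n+1}$ and the recursion is monotone, $(\alpha_t)$ is nondecreasing.
For $n=1$, $\alpha_t=\nu+\cdots+\nu^t$.
For $n\ge2$, the inequality $\alpha_t\ge1/(n-1)$ implies $\alpha_{t+n}=\nu/(n-1)$.
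This inequality holds eventually, since otherwise the limit $\alpha\le1/(n-1)$ would satisfy $n\alpha=\nu(1+\alpha)>1+\alpha$, a contradiction.
Consequently, there is $\kappa_0=\kappa_0(n,\nu)$ such that
\begin{equation}\label{eq:k0}
\alpha_\kappa=\frac{\nu}{n-1}\qquad\forall\kappa\ge\kappa_0.
\end{equation}
If $\nu\ge2$, then $\alpha_2\ge1/(n-1)$, and we may take $\kappa_0=n+2$.

The next lemma is a sampling inequality of the type in \cite{Narc05,Wend05}.
We include the short proof of the form we need.

\begin{lem}\label{lem:samp}
There are $\theta\in(0,1/2]$ and $C_0>0$, depending only on $k$, $\nu$, and $D$, with the following property.
If every point of a cube $Q\subset\bbR^D$ of side $h\le1$ is within $\theta h$ of a finite set $P$, then
\begin{equation*}
\sup_Q|\psi|\le C_0\Big(h^\nu\|\psi\|_{\calH_k}+\max_P|\psi|\Big)\qquad\forall\psi\in\calH_k.
\end{equation*}
\end{lem}

\begin{proof}
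Let $\ell:=\lfloor\nu\rfloor+1$, and let $Q'$ be the concentric cube of side $3h$.
Write $\psi=\psi'+\psi''$, where $\psi'$ contains the frequencies of norm at most $1/h$.
By the Cauchy--Schwarz inequality, $|\psi''|\le Ch^\nu\|\psi\|_{\calH_k}$, and the derivatives of $\psi'$ of order $\ell$ are bounded by $Ch^{\nu-\ell}\|\psi\|_{\calH_k}$.
Hence a Taylor polynomial $\pi$ of $\psi'$ of degree less than $\ell$ satisfies $\sup_{Q'}|\psi-\pi|\le C'h^\nu\|\psi\|_{\calH_k}$.
Scaling and equivalence of norms on polynomials give $\sup_{Q'}\|\nabla\pi\|\le(B/h)\sup_Q|\pi|$ for a constant $B\ge1$.
With $\theta:=1/(2B)$, this implies $\sup_Q|\pi|\le2\max_{P\cap Q'}|\pi|$.
The triangle inequality completes the proof.
\end{proof}

Define the constants
\begin{gather*}
\tau:=\frac{\theta}{2\sqrt D(1+L_f)},\qquad R:=1+\sqrt D(2+L_c),\qquad C_1:=2\sqrt m\,C_0(\Gamma+L_c),\\
C_2:=2(\Lambda+C_1)+\sqrt m,\qquad K:=L_f(C_2+2C_1),
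\end{gather*}
and the grids $\calL_h:=(\tau h\bbZ^D)\cap(\calZ\times\calU)$.
Every point of $\calZ\times\calU$ is within $\sqrt D\tau h$ of $\calL_h$.
For $\zeta\in\Omega_T$, put $u^*(\zeta):=c([0;\zeta])$.
We call $\zeta$ \emph{$h$-resolved} if $\calD$ contains experiments at all points of $\calL_h$ within distance $(R-1)h$ of $(\zeta,u^*(\zeta))$.
This property persists when data are added.

\begin{lem}\label{lem:local}
There is $\bar h>0$, depending only on $\mu$ and the constants above, such that the following holds.
If $h\le\bar h$, $\sigma\le h^\nu$, and $\zeta\in\Omega_T$ is $h$-resolved, then $e([0;\zeta])\le C_1h^\nu$ and $0\in\hat\calR(\zeta)$.
\end{lem}

\begin{proof}
Let $Q:=[0,h]^m\times Q_\zeta$, where $Q_\zeta\subset\calZ$ is a cube of side $h$ containing $\zeta$, and write $u^*=u^*(\zeta)$.
For $[r;\zeta']\in Q$, we have $\|r-f(\zeta',u^*)\|\le(1+L_f)\sqrt Dh$.
Since $b(u^*)\ge\mu$, Lemma~\ref{lem:reach} shows that, for small $\bar h$, $r=f(\zeta',u')$ with $u'=c([r;\zeta'])\in\calU$.
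Moreover, $\|u'-u^*\|\le L_c\sqrt Dh$.

The point of $\calL_h$ nearest to $(\zeta',u')$ is therefore within $\sqrt D(1+L_c+\tau)h\le(R-1)h$ of $(\zeta,u^*)$, so it has been used in an experiment.
Its record satisfies
\begin{equation*}
\|\xi_i-[r;\zeta']\|\le\sigma+(1+L_f)\sqrt D\tau h\le h^\nu+\theta h/2\le\theta h
\end{equation*}
for small $\bar h$, because $\nu>1$.
For $\psi\in\calC$, each component of $\psi-\hat c$ has norm at most $2\Gamma$, and magnitude at most $2L_c\sigma$ at every $\xi_i$.
Lemma~\ref{lem:samp} gives $e([0;\zeta])\le C_1h^\nu$.

Finally, the record associated with $[r;\zeta']=[0;\zeta]$ satisfies $\|\xi_i-[0;\zeta]\|\le h$ and $b(u_i)\ge\mu-h$.
Thus $0\in\hat\calR(\zeta)$ as soon as $2L_c(1+L_f)h<\mu-h$.
\end{proof}

The design samples only near the states that the closed loop can visit.
Given $\delta<K$ and $\kappa$, put
\begin{equation*}
\eps:=(\delta/K)^{1/\alpha_\kappa},\qquad h_0:=\eps^{1/(2n)},\qquad q_t:=\eps^{\alpha_{\min\{t,\kappa\}}},\qquad h_t:=q_t^{1/\nu}\quad(t\ge1).
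\end{equation*}
Note that $h_t<h_0<1$ for $t\ge1$.
For $t\ge0$, let $\calX_t$ be the set of vectors $[y_{[t-n+1,t]};u_{[t-n+1,t-1]}]\in\calZ$ whose entries satisfy
\begin{equation}\label{eq:X}
\|y(s)\|\le Kq_s\quad\text{and}\quad u(s-1)\in\calU_{q_s}\qquad\text{whenever }s\ge1.
\end{equation}
Then $\calX_0=\calZ$, $\calX_t\subset\calS_\delta$ for $t\ge\kappa$, and $\calX_{\kappa+n}=\calX_{\kappa+n-1}$.

\begin{algorithm}[t]
\caption{Experiment design}\label{alg:design}
\begin{algorithmic}[1]
\Require $\delta$ and $\kappa$
\State Perform an experiment at every point of $\calL_{h_0}$\label{line:coarse}
\For{$t=1,\ldots,\kappa+n$}
\State $h\gets h_0$
\While{$h>h_t$}
\State $h\gets\max\{h_t,h^{\sqrt\nu}\}$, and compute $\hat c$ from the current data
\State Perform an experiment at every point of $\calL_h$ within $Rh$ of $\{(\zeta,\hat c([0;\zeta]))\mid\zeta\in\calX_{t-1}\}$\label{line:batch}
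\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let \eqref{eq:box} and Assumptions~\ref{asm:inv}--\ref{asm:feas} hold, and fix $\kappa\in\bbN$.
There are $C>0$, depending only on $(n,m,k,\nu,L_f,L_c,\Gamma,\kappa)$, and $\delta_0>0$, depending also on $\mu$, such that for all $\delta\le\delta_0$ and $\sigma\le\delta/K$:
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:design} performs $N\le C\delta^{-m/\alpha_\kappa}$ experiments.
\item[(b)] Its dataset satisfies \eqref{eq:cond} with $\calA_0=\Omega_0$ and with $T+\kappa$ in place of $\kappa$.
\end{enumerate}
Consequently, controller \eqref{eq:ctrl} guarantees $\|y(t)\|\le\delta$ for all $t\ge T+\kappa$ and all $\zeta(0)\in\Omega_0$.
\end{thm}

\begin{proof}
The implicit constants below depend only on the parameters listed for $C$.
By taking $\delta_0$ small, we can make $h_0$ as small as needed.
Every mesh size $h$ used by the algorithm satisfies $\sigma\le q_\kappa\le h^\nu$.

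\emph{Step 1: Number of experiments.}
Line~\ref{line:coarse} uses $O(h_0^{-D})=O(\eps^{-m})$ experiments.
The while loop runs $O(1)$ times, since $\log h_t/\log h_0\le2n\alpha_\kappa/\nu$.
Because $\hat c$ is $\Lambda$-Lipschitz, Line~\ref{line:batch} uses $O(1)$ experiments per cube in a cover of $\calX_{t-1}$ by cubes of side $h$.
As $h\ge h_t\ge\eps^{\alpha_t/\nu}$, it suffices to cover $\calX_{t-1}$ by $O(\eps^{-m})$ cubes of side $\ell:=\eps^{\alpha_t/\nu}$.

An element of $\calX_{t-1}$ consists of the oldest output $y(t-n)$ and the $n-1$ pairs $(y(s),u(s-1))$ with $t-n<s\le t-1$.
A pair with $s\le0$ needs $O(\ell^{-2m})$ cubes.
By \eqref{eq:X}, a pair with $s\ge1$ needs only
\begin{equation*}
O\big(\max\{1,q_s/\ell\}^m\min\{1/\ell,1/q_s\}^m\big)=O(\ell^{-m})
\end{equation*}
cubes.
If $t\le n$, there are $n-t$ pairs of the first kind, and the oldest output needs $O(\ell^{-m})$ cubes.
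The total is $O(\ell^{-(2n-t)m})=O(\eps^{-m})$.
If $n<t\le\kappa+n$, all pairs are of the second kind, and $\|y(t-n)\|\le K\eps^{\alpha_{t-n}}$.
The total is
\begin{equation*}
O\big(\max\{\ell^{-(n-1)},\eps^{\alpha_{t-n}}\ell^{-n}\}^m\big)=O(\eps^{-m})
\end{equation*}
by \eqref{eq:alpha}.
This proves (a).

\emph{Step 2: Every $\zeta\in\calX_{t-1}\cap\Omega_T$ becomes $h_t$-resolved, for $1\le t\le\kappa+n$.}
After Line~\ref{line:coarse}, $\zeta$ is $h_0$-resolved.
Suppose that it is $h'$-resolved and that the next mesh size is $h\ge(h')^{\sqrt\nu}$.
By Lemma~\ref{lem:local}, the current estimate satisfies
\begin{equation*}
\|\hat c([0;\zeta])-u^*(\zeta)\|\le C_1(h')^\nu\le C_1h^{\sqrt\nu}\le h.
\end{equation*}
Hence Line~\ref{line:batch} makes $\zeta$ $h$-resolved, and the claim follows by induction.
For the final dataset, Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:final}
e([0;\zeta])\le C_1q_t,\qquad0\in\hat\calR(\zeta)\qquad\forall\zeta\in\calX_{t-1}\cap\Omega_T.
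\end{equation}

\emph{Step 3: $\calX_{t-1}\cap\Omega_T\leadsto\calX_t\cap\Omega_T$ for $1\le t\le\kappa+n$.}
For every $z$, select $(r,q)=(0,q_t)$.
Let $\zeta\in\calX_{t-1}\cap\Omega_T\cap\calB(z,\sigma)$.
By \eqref{eq:final}, $\|\hat c([0;z])-u^*(\zeta)\|\le(\Lambda+C_1)q_t$.
Rounding moves $\hat c([0;z])$ by at most this distance plus $\sqrt m\,q_t$, so $\|u-u^*(\zeta)\|\le C_2q_t$.
By \eqref{eq:enc2} and \eqref{eq:final}, every $y\in\hat\calY(\zeta,u,0)$ satisfies
\begin{equation*}
\|y\|\le L_f(C_2+2C_1)q_t=Kq_t.
\end{equation*}
Thus $S(\zeta,y,u)\in\calX_t$.
This point is within $(K+C_2)q_t\le\mu$ of $S(\zeta,0,u^*(\zeta))$, so it also lies in $\Omega_T$.

\emph{Step 4: $\Omega_t\leadsto\Omega_{t+1}$ for $t<T$.}
Given $z$, choose $\zeta^\circ\in\Omega_t\cap\calB(z,\sigma)$ and an input $u^\circ$ for $\zeta^\circ$ as in Assumption~\ref{asm:feas}.
Line~\ref{line:coarse} provides a record $(y_i^+,\zeta_i,u_i)$ within $O(h_0)$ of $(f(\zeta^\circ,u^\circ),\zeta^\circ,u^\circ)$.
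Select $(r,q)=(y_i^+,0)$.
Since $\hat c\in\calC$, we have $\|u-u_i\|\le\Lambda\|z-\zeta_i\|+L_c\sigma=O(h_0)$.
Let $\zeta\in\Omega_t\cap\calB(z,\sigma)$ and $y\in\hat\calY(\zeta,u,r)$.
By \eqref{eq:enc1}, the point $S(\zeta,y,u)\in\calZ$ is within $O(h_0)$ of $S(\zeta^\circ,f(\zeta^\circ,u^\circ),u^\circ)$.
For small $h_0$, it lies in $\Omega_{t+1}$.

Now take $\calA_t:=\Omega_t$ for $t<T$, and $\calA_{T+t}:=\calX_t\cap\Omega_T$ for $0\le t\le\kappa+n-1$.
Steps~3 and~4, together with $\calX_0=\calZ$ and $\calX_{\kappa+n}=\calX_{\kappa+n-1}$, prove (b).
\end{proof}

\begin{rem}
If $T=0$ and $\Omega_0=\calZ$, the certifying sets are the known sets $\calX_t$, and the controller is $u(t)=\Pi_{q_{t+1}}(\hat c([0;z(t)]))$.
In general, finitely many candidates for the unknown $\Omega_t$ suffice for given $\mu$ and $T$.
Indeed, enlarge each $\Omega_t$ to the union of the cells that meet it in a fixed fine grid of $\calZ$.
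For $t<T$, use the input of a nearby original state; for $t=T$, use the nearby input with zero output provided by Lemma~\ref{lem:reach}.
Assumption~\ref{asm:feas} then holds with margin $\mu/2$.
We make no claim about the computational cost of checking \eqref{eq:cond}.
\end{rem}

\section{Lower Bounds}\label{sec:lower}

\subsection{Optimality of the number of experiments}

We keep \eqref{eq:box} and let $\sigma=0$.
Let $\calP$ be the class of systems that satisfy Assumptions~\ref{asm:inv}--\ref{asm:norm} and for which every $\zeta\in\calZ$ admits $u\in[-1/2,1/2]^m$ with $f(\zeta,u)=0$.
They satisfy Assumption~\ref{asm:feas} with $T=0$, $\Omega_0=\calZ$, and $\mu=1/2$.

A \emph{strategy} is a deterministic rule that selects $N\ge1$ experiments, each depending on the previous records, and then selects $u(t)\in\calU$ as an arbitrary function of $\calD$ and $\zeta(0),\ldots,\zeta(t)$.

\begin{thm}\label{thm:lower}
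Let $k$ be a Mat\'ern-$\nu$ kernel with $\nu>1$.
There is $L_0=L_0(n,m,k)$ such that, if $L_f,L_c,\Gamma\ge L_0$, the following hold for every $N$ and every strategy.
\begin{enumerate}
\item[(a)] Let $n\ge2$. There are a dataset $\calD$ and a state $\zeta(0)\in\calZ$ such that, for every $\kappa$, some system in $\calP$ produces $\calD$ and has
$\sup_{t\ge\kappa}\|y(t)\|\ge aN^{-\nu/((n-1)m)}$.
\item[(b)] Let $n=1$ or $\kappa\le n+1$. For some system in $\calP$ and some $\zeta(0)\in\calZ$, we have
$\sup_{t\ge\kappa}\|y(t)\|\ge a_\kappa N^{-\alpha_\kappa/m}$.
\end{enumerate}
Here $a>0$ depends only on $(n,m,k)$, and $a_\kappa>0$ depends also on $\kappa$.
\end{thm}

We first construct the systems used in the proof.
Put $w(s):=u(s)-y(s+1)$, and define linear maps $W$ and $W_1$, of norm at most $2$, by
\begin{equation*}
W\zeta(t)=w_{[t-n+1,t-1]},\qquad W_1\zeta(t)=w(t-n+1)\qquad(n\ge2).
\end{equation*}
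Let $\chi:\bbR^m\to[0,1]$ be smooth, equal to $1$ for $\|w\|_\infty\le1/10$, and equal to $0$ for $\|w\|_\infty\ge1/8$.
Consider
\begin{equation*}
g_0(\zeta(t)):=y(t-n+1)/8,\qquad g_j(\zeta):=j\,\chi(W_1\zeta)W_1\zeta\quad(j=1,2).
\end{equation*}
Each satisfies $\|g_j\|_\infty\le1/4$ on $\calZ$.

Fix a smooth $\varphi:\bbR^D\to\bbR$ supported in the open unit ball with $\varphi(0)=1$, and an integer $J$.
A \emph{bump} of width $h\le1$ is a function $\mathbf a\,\varphi((\cdot-\xi^\circ)/h)$ with $\mathbf a\in\bbR^m$ and $\|\mathbf a\|\le2\lambda h^\nu$.
Its supremum and its Lipschitz constant are $O(\lambda)$.
So is its $\calH$-norm, because $\|\varphi(\cdot/h)\|_{H^{\nu+D/2}}\le h^{-\nu}\|\varphi\|_{H^{\nu+D/2}}$.
Choose $\lambda=\lambda(J)>0$ so that every sum $p$ of at most $J$ bumps has supremum at most $1/4$, Lipschitz constant at most $1/2$, and $\|p\|_\calH\le1$.

For such $p$ and $g\in\{g_0,g_1,g_2\}$, define $f(\zeta,u)$ as the solution $y$ of
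\begin{equation}\label{eq:hard}
y=u-g(\zeta)-p([y;\zeta]).
\end{equation}
By contraction, the solution exists, is unique, and is Lipschitz in $(\zeta,u)\in\calZ\times\calU$, uniformly in $p$.
It lies in $\calY$, and it vanishes for $u=g(\zeta)+p([0;\zeta])\in[-1/2,1/2]^m$.
An inverse model is $\omega([y;\zeta])(y+g(\zeta))+p([y;\zeta])$, where $\omega$ is a fixed smooth compactly supported function equal to $1$ on $\calY\times\calZ$.
All these systems therefore belong to $\calP$ for a suitable $L_0$ independent of $J$.
We call the system with $p=0$ \emph{nominal}; it satisfies $w(t)=g(\zeta(t))$ for every input.

In a closed-loop run, we say that $\zeta(t)$ is \emph{$h$-isolated} if its distance from $\zeta_1,\ldots,\zeta_N$ and from $\zeta(0),\ldots,\zeta(t-1)$ is at least $h$.

\begin{lem}\label{lem:bump}
Suppose that $p$ has fewer than $J$ bumps and $\zeta(t)$ is $h$-isolated with $h\le1$.
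By adding one bump, $y(t+1)$ can be replaced by any $y'\in\calB(y(t+1),\lambda h^\nu)$.
This changes neither $\calD$, nor $\zeta(0),\ldots,\zeta(t)$, nor $f(\zeta,\cdot)$ for $\|\zeta-\zeta(t)\|\ge h$.
In particular, one can obtain $\|y(t+1)\|\ge\lambda h^\nu$.
\end{lem}

\begin{proof}
Write $y=y(t+1)$.
Center a bump of width $h$ at $[y';\zeta(t)]$, with
\begin{equation*}
\mathbf a:=y-y'+p([y;\zeta(t)])-p([y';\zeta(t)]).
\end{equation*}
Then $\|\mathbf a\|\le\frac32\|y-y'\|\le2\lambda h^\nu$, and $y'$ solves the modified equation \eqref{eq:hard} at $(\zeta(t),u(t))$.
The equation is unchanged when $\|\zeta-\zeta(t)\|\ge h$.
By induction, the strategy selects the same experiments, obtains the same records, and applies the same inputs up to time $t$.
Finally, a ball of radius $\lambda h^\nu$ contains a point of norm at least $\lambda h^\nu$.
\end{proof}

We will repeatedly use a volume comparison: given $N$ points in $\bbR^j$, a ball or cube of diameter $\rho$ contains a point whose distance from all of them is at least a constant times $\rho N^{-1/j}$.

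\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The idea is to let $w$ rest near an unstable equilibrium that the input cannot influence, and to time its departure.
Take $g=g_2$ and $J=n$, and let $\calD$ be the dataset obtained on the nominal system.

Choose $\zeta(0)$ with zero output entries and with $w(-n+1),\ldots,w(-1)\in[1/2,1]^m$ distinct from one another and from all $W_1\zeta_i$.
Let $\rho\in(0,1/10]$ be such that all the distances just required to be positive are at least $2\rho$.
By the volume comparison, there is
\begin{equation*}
v=[v_0;\cdots;v_{n-2}]\in[3/40,1/10]^{(n-1)m}
\end{equation*}
at distance at least $2h$ from all $W\zeta_i$, where $h:=a'N^{-1/((n-1)m)}$ for a constant $a'\in(0,1/80]$.

Given $\kappa$, choose an integer $\ell\ge\kappa$ with $2^{-\ell}\|v\|\le\lambda\rho^\nu$.
For $t=0,\ldots,n-2$, the state $\zeta(t)$ is $\rho$-isolated, since $W_1\zeta(t)=w(t-n+1)$ is one of the chosen initial values.
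Moreover, $g_2(\zeta(t))=0$.
Applying Lemma~\ref{lem:bump} successively at these times, we arrange that $w(t)=2^{-\ell}v_t$.

These $n-1$ bumps have no effect at states with $\|W_1\zeta\|_\infty\le1/10$, where $g_2(\zeta)=2W_1\zeta$.
Hence, whatever inputs are applied,
\begin{equation*}
w(t+j(n-1))=2^{j-\ell}v_t\qquad(0\le t\le n-2,\ \ 0\le j\le\ell).
\end{equation*}
At $t^*:=(\ell+1)(n-1)\ge\kappa$, we have $W\zeta(t^*)=v$, so $\zeta(t^*)$ is at distance at least $h$ from all $\zeta_i$.
For $0\le s<t^*$, the vector $W_1\zeta(s)$ either lies in $[1/2,1]^m$ or has maximum norm at most $1/20$.
Its distance from $W_1\zeta(t^*)=v_0$ is thus at least $1/40\ge2h$.
Therefore $\zeta(t^*)$ is $h$-isolated, and a final application of Lemma~\ref{lem:bump} gives $\|y(t^*+1)\|\ge\lambda h^\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $g=g_0$ and $J=\kappa$, and let $\calD$ be the nominal dataset.
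Constants may depend on $\kappa$.

\emph{Case 1: $n=1$.}
Choose $\zeta(0)=y(0)\in\calY$ to be $h$-isolated with $h$ of order $N^{-1/m}$, so that $h^\nu$ has order $N^{-\alpha_1/m}$.
Suppose that $t<\kappa$ and $\zeta(t-1)$ is $h$-isolated with $h^\nu$ of order $N^{-\alpha_t/m}$.
Lemma~\ref{lem:bump} lets us place $y(t)$ anywhere in a ball of radius $\lambda h^\nu$.
There are at most $N+\kappa$ states to avoid, so we can make $\zeta(t)$ $h'$-isolated with $h'$ of order $N^{-(1+\alpha_t)/m}$.
Then $(h')^\nu$ has order $N^{-\alpha_{t+1}/m}$.
After $\kappa-1$ such steps, one more bump gives the claimed bound on $\|y(\kappa)\|$.

For the remaining cases, restrict $\zeta(0)$ to a box $I\subset\calZ$ in which $y(-n+1),\ldots,y(0)$ range over $n$ fixed, pairwise disjoint, closed cubes, and the inputs range over $\calU$.
The states $\zeta(0),\ldots,\zeta(n-1)$ have these outputs as their oldest entries.
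They are therefore separated by a fixed distance $\rho_0\in(0,1]$, for every choice of inputs.

\emph{Case 2: $n\ge2$ and $\kappa\le n$.}
On the nominal system, $y(s-n+1)=8w(s)$ for $0\le s\le\kappa-2$, and these $w(s)$ are entries of $W\zeta(\kappa-1)$.
The outputs $y_{[\kappa-n,0]}$ and the inputs $u_{[\kappa-n,-1]}$ are entries of $\zeta(\kappa-1)$ itself.
Thus a fixed linear map $V$ satisfies
\begin{equation}\label{eq:V}
V\zeta(\kappa-1)=[y_{[-n+1,0]};u_{[\kappa-n,-1]}]\in\bbR^{(2n-\kappa)m}
\end{equation}
for every choice of inputs.
Choose $\zeta(0)\in I$ so that the right side is at distance at least a constant times $N^{-1/((2n-\kappa)m)}$ from all $V\zeta_i$.
Then $\zeta(\kappa-1)$ is $h$-isolated with $h$ of this order, and Lemma~\ref{lem:bump} gives the claim.

\emph{Case 3: $n\ge2$ and $\kappa=n+1$.}
If $\alpha_1\ge1/(n-1)$, then $\alpha_{n+1}=\nu/(n-1)$ and part (a) applies.
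Otherwise, $\beta:=(1+\alpha_1)/n$ satisfies $\beta>\alpha_1$ and $\alpha_{n+1}=\nu\beta$.
Put
\begin{equation*}
h':=a'N^{-1/d},\qquad h:=a''N^{-\beta/m},\qquad v:=y_{[-n+2,0]}/8,
\end{equation*}
with constants $a'\le\rho_0$ and $a''\le1$ to be chosen.
Let $\mathcal I:=\{i\mid\|W\zeta_i-v\|<2h\}$.

Draw $\zeta(0)$ uniformly from $I$.
For small $a'$, it fails to be $h'$-isolated with probability at most $1/3$.
Since $v$ is uniform on a fixed box, the mean of $|\mathcal I|$ is at most $CNh^{(n-1)m}$.
By Markov's inequality, we can fix an $h'$-isolated $\zeta(0)\in I$ with $|\mathcal I|\le3CNh^{(n-1)m}$.

Lemma~\ref{lem:bump} now lets us place $y(1)$ anywhere in a ball of radius $\lambda(h')^\nu$, whose volume is a constant times $N^{-\alpha_1}$.
Consider the balls of radius $h$ about the oldest outputs of $\zeta_i$, $i\in\mathcal I$, and about $y(-n+1),\ldots,y(0)$.
Their total volume is at most a constant times
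\begin{equation*}
Nh^{nm}+h^m=(a'')^{nm}N^{-\alpha_1}+(a'')^mN^{-\beta}\le2(a'')^mN^{-\alpha_1}.
\end{equation*}
For small $a''$, we can place $y(1)$ outside all of them.

Since $h'\le\rho_0$, this bump has no effect at times $1,\ldots,n-1$.
Hence $W\zeta(n)=v$, and the oldest output of $\zeta(n)$ is $y(1)$.
The first fact separates $\zeta(n)$ by $h$ from the $\zeta_i$ with $i\notin\mathcal I$.
The second separates it from the remaining $\zeta_i$ and from $\zeta(0),\ldots,\zeta(n-1)$.
Thus $\zeta(n)$ is $h$-isolated, and a second bump gives $\|y(n+1)\|\ge\lambda h^\nu$, which has order $N^{-\alpha_{n+1}/m}$.
\end{proof}

Let $N^*(\delta,\kappa)$ be the least $N$ for which some strategy guarantees \eqref{eq:goal} for all systems in $\calP$ and all $\zeta(0)\in\calZ$.
Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with \eqref{eq:k0}, give the following.

\begin{cor}\label{cor:rate}
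In the setting of Theorem~\ref{thm:lower}, fix $\kappa$, and suppose that $\nu\ge2$, or $n=1$, or $\kappa\le n+1$, or $\kappa\ge\kappa_0(n,\nu)$.
Then
\begin{equation*}
N^*(\delta,\kappa)=\Theta\big(\delta^{-m/\alpha_\kappa}\big)\qquad\text{as }\delta\to0.
\end{equation*}
If $n\ge2$ and the guaranteed settling time may depend on the dataset and the initial state, as in \cite{Jang26}, then the optimal number of experiments is $\Theta(\delta^{-(n-1)m/\nu})$ for every $\nu>1$.
\end{cor}

The exponent is not determined here when $n\ge2$, $1<\nu<2$, and $n+2\le\kappa<\kappa_0$.
In that range, we only obtain that $N^*(\delta,\kappa)$ lies between constant multiples of $\delta^{-(n-1)m/\nu}$ and $\delta^{-m/\alpha_\kappa}$.

\begin{rem}
For fixed $\kappa$, the noise level allowed in Theorem~\ref{thm:upper} also has the best possible order.
Take the nominal system with $g=g_0$, and two initial states whose output entries all differ by one vector of norm $\sigma/\sqrt n$.
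Under equal inputs, the two states remain within $\sigma$ of each other, so they can produce identical measurements.
Their outputs at time $\kappa$ differ by at least $8^{-\kappa}\sigma/\sqrt n$.
Hence \eqref{eq:goal} requires $\sigma\le2\sqrt n\,8^\kappa\delta$, even if the system is known.
\end{rem}

\subsection{Comparison with the earlier condition}

The condition \eqref{eq:old} cannot attain these orders, regardless of how the data are placed or how tight $\eta$ is.

\begin{prop}\label{prop:old}
In the setting of Theorem~\ref{thm:lower}, let $m=1$ and $n\ge2$.
There is $a>0$, depending only on $n$, such that:
\begin{enumerate}
\item[(a)] For the nominal system with $g=g_1$, if every $\zeta(0)\in\calZ$ satisfies \eqref{eq:old} for some $\kappa$, then $N\ge a\delta^{-(n-1)}$.
\item[(b)] For the nominal system with $g=g_0$, if every $\zeta(0)\in\calZ$ satisfies \eqref{eq:old} with a given $\kappa\le n$, then $N\ge a\delta^{-(2n-\kappa)}$.
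\end{enumerate}
\end{prop}

\begin{proof}
A ball contained in $\calS_\delta$ has radius at most $\delta$, and $\gamma^{-1}(\rho)\le\rho$.
Thus each of $\calA_\delta^0$ and $\calA_\delta^1$ is a union of at most $N$ balls of radius at most $\delta$.
By Proposition~\ref{prop:contain} and the proof of Theorem~\ref{thm:cert}, the closed loop satisfies $\zeta(\kappa-1)\in\calA_\delta^1$, and $\zeta(t)\in\calA_\delta^0$ for all $t\ge\kappa$.

In (a), every value $W\zeta(0)\in[-1/10,1/10]^{n-1}$ recurs with period $n-1$, so $W\calA_\delta^0$ contains this cube.
In (b), \eqref{eq:V} shows that $V\calA_\delta^1$ contains a fixed box of dimension $2n-\kappa$.
Comparing volumes proves both claims.
\end{proof}

For small $\delta$, the datasets that Algorithm~\ref{alg:design} produces for these systems (with $\kappa\ge\kappa_0$ in case (a)) therefore certify all of $\calZ$ by \eqref{eq:cond}, but not by \eqref{eq:old}.
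Together with Proposition~\ref{prop:contain}, this shows that \eqref{eq:cond} is strictly weaker.
Table~\ref{tab:exp} lists the exponents for a second-order system and the Mat\'ern-$5/2$ kernel.

\begin{table}[t]
\centering
\caption{Worst-case exponent $s$ in $N\sim\delta^{-s}$ over $\calP$, for $n=2$, $m=1$, and $\nu=5/2$.}
\label{tab:exp}
\begin{tabular}{|l|c|c|c|c|}
\hline
Settling time $\kappa$ & $1$ & $2$ & $3$ & $\ge4$\\
\hline
Required by condition \eqref{eq:old} of \cite{Jang26} & $\ge3$ & $\ge2$ & $\ge1$ & $\ge1$\\
\hline
Attained with condition \eqref{eq:cond}, and optimal & $6/5$ & $4/5$ & $24/55$ & $2/5$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

Verifying the reachability of references from data leads to a weaker condition for inverse learning-based output regulation, valid for square multivariable systems with bounded noise.
When the system evolves in a box and can be regulated with a margin, and the kernel has smoothness $\nu>1$, the condition can be met with $O(\delta^{-m/\alpha_\kappa})$ chosen experiments.
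For Mat\'ern kernels, this order is optimal in the cases of Corollary~\ref{cor:rate}.
The intermediate settling times for $1<\nu<2$ remain open, as do input delays and experiments that cannot be started at chosen states.

\begin{thebibliography}{99}

\bibitem{Jang26}
Y.~Jang, H.~Chang, H.~Park, H.~Jang, T.~Tanaka, and H.~Shim, ``Inverse learning-based output feedback control of nonlinear systems with verifiable guarantees,'' arXiv:2603.10292, 2026.

\bibitem{Wend04}
H.~Wendland, \emph{Scattered Data Approximation}. Cambridge University Press, 2004.

\bibitem{Scha23}
P.~Scharnhorst, E.~T. Maddalena, Y.~Jiang, and C.~N. Jones, ``Robust uncertainty bounds in reproducing kernel Hilbert spaces: A convex optimization approach,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.

\bibitem{Bold26}
L.~Bold, I.~Schimperna, K.~Worthmann, and J.~K\"ohler, ``Exponential stability of data-driven nonlinear MPC based on input/output models,'' arXiv:2603.16808, 2026.

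\bibitem{Praj25}
M.~Prajapat, J.~K\"ohler, M.~N. Zeilinger, and A.~Krause, ``Safe and near-optimal control with online dynamics learning,'' arXiv:2509.16650, 2025.

\bibitem{Kooc26}
A.~Koochakzadeh and J.~G. Makin, ``Sharp sample complexity for Lyapunov-based control of unknown systems,'' arXiv:2612.00518, 2026.

\bibitem{Tana17}
M.~Tanaskovic, L.~Fagiano, C.~Novara, and M.~Morari, ``Data-driven control of nonlinear systems: An on-line direct approach,'' \emph{Automatica}, vol.~75, 2017.

\bibitem{Kim22}
H.~Kim, H.~Chang, and H.~Shim, ``Model reference Gaussian process regression: Data-driven output feedback controller,'' arXiv:2210.02494, 2022.

\bibitem{Kim23}
H.~Kim, H.~Chang, and H.~Shim, ``Model reference Gaussian process regression: Data-driven state feedback controller,'' arXiv:2303.09828, 2023.

\bibitem{Mila04}
M.~Milanese and C.~Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, vol.~40, 2004.

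\bibitem{Bert71}
D.~P. Bertsekas and I.~B. Rhodes, ``On the minimax reachability of target sets and target tubes,'' \emph{Automatica}, vol.~7, 1971.

\bibitem{Narc05}
F.~J. Narcowich, J.~D. Ward, and H.~Wendland, ``Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting,'' \emph{Math. Comp.}, vol.~74, 2005.

\bibitem{Wend05}
H.~Wendland and C.~Rieger, ``Approximate interpolation with applications to selecting smoothing parameters,'' \emph{Numer. Math.}, vol.~101, 2005.

\bibitem{Nova88}
E.~Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Mathematics, vol.~1349. Springer, 1988.

\bibitem{Xie00}
L.-L. Xie and L.~Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol.~45, 2000.

\end{thebibliography}

\end{document}
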